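\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\IW}{\mathbb W}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Fit}{\textnormal{\textsc{Fit}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}

\begin{document}

\title[On training shallow ReLU networks with one input]%
{On the complexity of training shallow ReLU networks with one input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Neural networks, shallow networks, minimal interpolation, existential theory of the reals, one-hot labels}
\subjclass[2020]{Primary 68Q17; Secondary 68T07, 41A15}

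\begin{abstract}
We show that it is $\ER$-complete to decide whether finitely many points on the real line with vector-valued labels can be fitted by a shallow ReLU network of given width. This remains true for one-hot labels. With the number of outputs being part of the instance, this answers two questions of Bertschinger, Hertrich, Jungeblut, Miltzow and Weber, whose hardness proof needs two inputs. The difficulty concerns a single neuron: we compute in polynomial time a number $k$ such that the minimal width is $k$ or $k+1$. Moreover, up to scaling and permutation of the neurons, every non-empty real algebraic set defined over the integers is homeomorphic to the set of minimal networks of some data set. Additionally, we show that two outputs suffice to encode the sum of square roots problem.
\end{abstract}

\maketitle

\section{Introduction}

In its most basic form, the training problem asks whether a network of given width can reproduce a given finite data set. For ReLU networks with one hidden layer, its complexity depends on the numbers of inputs and outputs. With one output the problem lies in $\NP$, by the algorithm of \cite{ABMM18}, and \cite{FH23} proved that it is $\NP$-hard for two inputs. Strengthening a result of \cite{AKM21}, \cite{BHJ23} showed that with two inputs and two outputs it is $\ER$-complete. Here $\ER$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It contains $\NP$ and is believed to be strictly larger.

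In the reduction of \cite{BHJ23}, each variable occupies a stripe in the input plane, and variables are coupled where their stripes cross. On a line there is no room for such crossings, and \cite[Section~4]{BHJ23} leaves the complexity for one input and several outputs as an open problem. The same section asks what happens for \emph{one-hot} labels, that is, when every label is a standard basis vector. As far as we know, both questions have remained open.

One might expect the problem with one input to be easy, since the response is then a polygonal curve with one breakpoint per neuron. However, not every curve with $m$ breakpoints is the response of $m$ neurons. For example, the points
$$
(0,0),\ (1,1),\ (2,2),\ (3,4),\ (4,6)
$$
lie on the graph of $x+\max(x-2,0)$. A single neuron cannot fit them, because its response is constant on one side of its breakpoint.

This obstruction was analyzed by Dereich and Kassing \cite{DK22}, and their idea is the basis of the present article. They split a response into its kinks and an affine remainder, and observe that reversing the orientation of a neuron adds its kink to the slope of the remainder. Hence a function with $n$ breakpoints is represented by $n$ neurons iff some subset of its kinks cancels that slope. For a given function this is a finite condition. Our observation is that finite data can leave the kinks free to move along hyperbolas. The cancellation then becomes a system of linear equations, one for each output, between kinks that may lie arbitrarily far apart. It takes over the role of the second input dimension.

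We first compute in polynomial time, for any number of outputs, a number $k$ such that the minimal width is $k$ or $k+1$ (Theorem~\ref{thm:width}). The first main result is that it is $\ER$-complete to tell which of the two values is correct, even for equidistant inputs and small integer labels (Theorem~\ref{thm:main}). The same construction shows that the minimal networks for a data set may have arbitrary algebraic singularities and may need weights of arbitrary algebraic degree. In contrast, the minimal networks for a given scalar function on the line form a smooth manifold \cite{DK22}. The second main result is that $\ER$-completeness persists for one-hot labels (Theorem~\ref{thm:onehot}). Both hardness results hold with an output bias, as in \cite{DK22}, and without one, as in \cite{BHJ23}. As they concern zero error, they apply to every loss that vanishes exactly at the correct label.

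In both reductions the number of outputs grows with the instance, which the training problem of \cite{BHJ23} permits. We do not determine the complexity for a fixed number of outputs. We do show that two outputs (three without output bias) encode the sum of square roots problem (Theorem~\ref{thm:two}). To our knowledge that problem is not known to lie in $\NP$, see \cite{GGJ76} and \cite{ABKM09}.

Several further ingredients come from earlier work. The idea of obtaining an inversion from two outputs that share their breakpoints is due to \cite{BHJ23}, where algebraic universality is also proved for two inputs. Lemma~\ref{le:block} is a variant of their inversion gadget with three breakpoints. The problem from which we reduce was introduced in \cite{AAM22}. Reversals of neurons also appear in \cite{PTS20} and, for several outputs, in \cite{Ram26} and \cite{GGM26}. For scalar labels, interpolants with fewest breakpoints are studied in \cite{DDUF22} and \cite{NN25}, while \cite{NSN24} treats vector-valued interpolants of minimal norm.

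\section{Shallow ReLU networks with one input}

We write $(x)_+=\max(x,0)$. A \emph{network} with one input, $m$ hidden neurons and $q$ outputs is a tuple $\IW=(W^1,b^1,W^2,b^2)\in\R^m\times\R^m\times\R^{q\times m}\times\R^q$. Its \emph{response} is
$$
\mathfrak N^\IW(x)=b^2+\sum_{j=1}^m w^2_j\,(w^1_jx+b^1_j)_+,
$$
where $w_j^2\in\R^q$ is the $j$th column of $W^2$. A \emph{data set} consists of inputs $x_0<\dots<x_N$, with $N\ge2$, and labels $y_0,\dots,y_N\in\R^q$. The network \emph{fits} the data if $\mathfrak N^\IW(x_i)=y_i$ for all $i$. A fitting network is \emph{minimal} if no network with fewer neurons fits.

We denote by $\Fit$ the problem of deciding, for a rational data set and a number $m$, whether a network with $m$ neurons fits. It lies in $\ER$, see \cite{AKM21}. Indeed, $N$ neurons always suffice, and $u=(v)_+$ is equivalent to the conditions $u\ge0$, $u\ge v$ and $u(u-v)=0$.

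A neuron with $w_j^1=0$ can be absorbed into $b^2$, so it does not occur in a minimal network. Following \cite{DK22}, we describe every other neuron by its
\begin{itemize}
\item \emph{offset} $o_j=-b^1_j/w^1_j\in\R$,
\item \emph{kink} $\Delta_j=|w^1_j|\,w^2_j\in\R^q$ and
\item \emph{orientation}, which we record as $\eps_j=0$ if $w_j^1>0$ and $\eps_j=1$ if $w_j^1<0$.
\end{itemize}
The \emph{effective tuple} $(o,\Delta,\eps,b^2)$ determines the network up to the free choice of $(|w_j^1|)_j\in(0,\infty)^m$. Since $(-u)_+=(u)_+-u$, we have
\begin{align}\label{eq:response}
\mathfrak N^\IW(x)=b^2+\sum_{j=1}^m\Delta_j(x-o_j)_+-\sum_{j=1}^m\eps_j\Delta_j(x-o_j).
\end{align}

We call the indices $1,\dots,N-1$ \emph{nodes}. The \emph{slopes} of the data and their differences are
$$
s_i=\frac{y_i-y_{i-1}}{x_i-x_{i-1}}\quad(1\le i\le N)\qquad\text{and}\qquad D_i=s_{i+1}-s_i\quad(1\le i\le N-1).
$$
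For given inputs, $y_0$, $s_1$ and $D_1,\dots,D_{N-1}$ can be prescribed freely and determine the labels. For a node $i$, let $\Lambda_i$ be the hat function that equals one at $x_i$, vanishes outside $(x_{i-1},x_{i+1})$ and is affine on $[x_{i-1},x_i]$ and $[x_i,x_{i+1}]$. We call $(o,\Delta)\in\R^m\times(\R^q)^m$ an \emph{admissible pair of length $m$} if
\begin{align}\label{eq:adm}
D_i=\sum_{j=1}^m\Lambda_i(o_j)\,\Delta_j\qquad\text{for every node }i.
\end{align}
The following lemma adapts \cite[Lemma~3.1]{DK22} to finite data.

\begin{lemma}\label{le:orient}
\begin{enumerate}
\item[(i)] A pair $(o,\Delta)$ is admissible iff there are $a,b\in\R^q$ with
$$
y_i=ax_i+b+\sum_{j}\Delta_j(x_i-o_j)_+\qquad\text{for }i=0,\dots,N.
$$
In that case $a$ and $b$ are unique. If all offsets are at least $x_1$, then $a=s_1$.
\item[(ii)] A network with effective tuple $(o,\Delta,\eps,b^2)$ fits the data iff $(o,\Delta)$ is admissible,
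\begin{align}\label{eq:orient}
a+\sum_{j}\eps_j\Delta_j=0
\end{align}
and $b^2=b-\sum_j\eps_jo_j\Delta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): For the values of $x\mapsto(x-o_j)_+$ at the inputs, the difference of slopes at node $i$ is $\Lambda_i(o_j)$. So \eqref{eq:adm} says that all slopes of the values $y_i-\sum_j\Delta_j(x_i-o_j)_+$ agree. If all offsets are at least $x_1$, the sum vanishes at $x_0$ and $x_1$, and the common slope is $s_1$.

(ii): Compare (i) with \eqref{eq:response}.
\end{proof}

Since the output bias is free, fitting amounts to the local equations \eqref{eq:adm} together with the global equation \eqref{eq:orient}. The next lemma transfers our results to networks without output bias.

\begin{lemma}\label{le:bias}
Suppose that a linear functional takes the value one on all labels. Then a network with $m$ neurons fits the data iff a network with $m+1$ neurons and $b^2=0$ does.
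\end{lemma}

\begin{proof}
The neuron $(0\cdot x+1)_+$ can replace the output bias. Conversely, take a fitting network with $m+1$ neurons and $b^2=0$. Applying the functional, we see that $(1,\dots,1)\in\R^{N+1}$ is a linear combination of the $m+1$ vectors $((w_j^1x_i+b_j^1)_+)_i$. Hence one of these vectors is a linear combination of the others and $(1,\dots,1)$. The corresponding neuron can be traded for an output bias.
\end{proof}

One-hot labels satisfy the assumption. For other labels it can be arranged by appending a coordinate equal to one, which does not affect $\Fit$.

\section{Minimal interpolation by shallow ReLU nets}

In this section, we solve the local equations \eqref{eq:adm}. An interval $I=\{i_0,\dots,i_1\}$ of nodes is called \emph{balanced} if there are numbers $c_i>0$ with
$$
\sum_{i\in I}(-1)^ic_iD_i=0.
$$
It is called \emph{tight} for an admissible pair if $(x_{i_0-1},x_{i_1+1})$ contains exactly $|I|-1$ offsets, counted with multiplicity, one in each of the gaps $(x_i,x_{i+1})$ with $i_0\le i<i_1$.

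\begin{theorem}\label{thm:width}
Let $\nu$ be the maximal number of pairwise disjoint balanced intervals and set $k=N-1-\nu$.
\begin{enumerate}
\item[(i)] The minimal length of an admissible pair is $k$.
\item[(ii)] Tight intervals are balanced, and every admissible pair of length $k$ has $\nu$ pairwise disjoint tight intervals.
\item[(iii)] A minimal network has $k$ or $k+1$ neurons. For rational data, one can compute $k$ and a rational fitting network with $k+1$ neurons in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) and (ii): Let $(o,\Delta)$ be admissible of length $m$, and let $I$ be tight. Going from left to right, we can choose $c_i>0$ such that
\begin{align}\label{eq:H}
H=\sum_{i\in I}(-1)^ic_i\Lambda_i
\end{align}
vanishes at the $|I|-1$ offsets in the gaps of $I$. Then $H$ vanishes at all offsets, and \eqref{eq:adm} gives $\sum_{i\in I}(-1)^ic_iD_i=\sum_jH(o_j)\Delta_j=0$. So $I$ is balanced.

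For each $j$, the set $\{i:\Lambda_i(o_j)>0\}$ is empty, a single node or a pair of adjacent nodes. We regard the non-empty sets as the loops and edges of a multigraph on the nodes. A connected component $I$ is an interval and carries at least $|I|-1$ loops and edges. If it carries exactly $|I|-1$, then it is a simple path, and $I$ is tight. Hence there are at least $N-1-m$ tight components. As they are balanced, $m\ge k$. For $m=k$ we obtain (ii).

Conversely, take $\nu$ disjoint balanced intervals. For each of them, say $I$ with weights $(c_i)$, the function \eqref{eq:H} has exactly one zero in each of the $|I|-1$ gaps. We use these zeros as offsets. The vectors $(\Lambda_i(o_j))_{i\in I}$ form a bidiagonal matrix with positive entries on both diagonals, so they are linearly independent. They are orthogonal to $((-1)^ic_i)_{i\in I}$ and therefore span its orthogonal complement. Each of the $q$ coordinates of $(D_i)_{i\in I}$ lies in that complement, so \eqref{eq:adm} can be solved on $I$. For every remaining node $i$ we use the offset $x_i$ with kink $D_i$. This gives an admissible pair of length $k$.

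(iii): By Lemma~\ref{le:orient}, at least $k$ neurons are needed. Given an admissible pair of length $k$, we choose $\eps=0$, add the neuron $a(x-x_0)_+$ and take $b^2=b+ax_0$. This network fits.

Whether an interval is balanced is a linear program with the constraints $c_i\ge1$, and there are fewer than $N^2$ intervals. A largest disjoint family is found greedily, in the order of the right endpoints. The remaining steps are rational linear algebra.
\end{proof}

\begin{rem}[Skip connections]
If a linear term $ax$ may be added to the response, then \eqref{eq:orient} disappears and the minimal width is $k$. For this architecture, exact training with one input takes polynomial time for any number of outputs.
\end{rem}

Next, we describe data for which three kinks move along a hyperbola.

\begin{defi}
A \emph{block} is a quadruple $(D_1,D_2,D_3,D_4)$ of vectors such that $D_1$ and $D_4$ are linearly independent and
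$$
D_2=\alpha D_1+\alpha'D_4,\qquad D_3=\beta'D_1+\beta D_4,
$$
where $\alpha'\beta'\ne0$ and $\alpha\beta\ne\alpha'\beta'$. A data set is a \emph{chain of $n$ blocks} if the sequence $D_1,\dots,D_{N-1}$ consists of $n$ blocks, with two zero vectors before the first block, between consecutive blocks and after the last block.
\end{defi}

Note that any two consecutive vectors of a block are linearly independent. When discussing a single block we number its nodes $1,\dots,4$.

\begin{lemma}\label{le:block}
\begin{enumerate}
\item[(i)] Consider the equations \eqref{eq:adm} at the four nodes of a block, with three offsets $o_1\in[x_1,x_2)$, $o_2\in(x_2,x_3)$ and $o_3\in(x_3,x_4]$. The solutions correspond bijectively to the numbers $t>0$ for which
$$
X=1+\alpha-\beta't\qquad\text{and}\qquad Y=1+\beta-\alpha't^{-1}
$$
are at least one. They are given by
\begin{align}\label{eq:offsets}
\Lambda_1(o_1)=\frac1X,\qquad\Lambda_2(o_2)=\frac t{1+t},\qquad\Lambda_4(o_3)=\frac1Y
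\end{align}
and
$$
\Delta_1=XD_1,\qquad\Delta_2=(1+t)\beta'D_1+(1+t^{-1})\alpha'D_4,\qquad\Delta_3=YD_4.
$$
\item[(ii)] For a chain of $n$ blocks, every admissible pair has length at least $3n$. Up to reordering, the admissible pairs of length $3n$ are exactly those obtained by choosing a solution from (i) for each block. For these pairs, $a=s_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The equations \eqref{eq:offsets} define a bijection between the allowed offsets and the triples $(X,t,Y)\in[1,\infty)\times(0,\infty)\times[1,\infty)$. At the nodes $1$ and $4$, \eqref{eq:adm} reads $\Delta_1=XD_1$ and $\Delta_3=YD_4$. At the nodes $2$ and $3$ it then reads
$$
\frac t{1+t}\Delta_2=(1+\alpha-X)D_1+\alpha'D_4,\qquad\frac1{1+t}\Delta_2=\beta'D_1+(1+\beta-Y)D_4.
$$
There is a solution $\Delta_2$ iff the first right-hand side is $t$ times the second. Comparing coefficients gives the claim.

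(ii): There are $6n+2$ nodes, of which $2n+2$ are \emph{zero nodes}, meaning that $D_i=0$. Consider a family of $\nu$ disjoint balanced intervals. A single zero node is balanced, so by maximality all zero nodes are covered. A member with two zero nodes could be replaced by two singletons. A member with exactly one zero node has it as an endpoint, because zero nodes come in adjacent pairs. Unless it is a singleton, it could be split into two balanced intervals. Hence the family consists of the zero nodes, as singletons, and of intervals inside blocks. The latter have at least three elements, so there is at most one in each block. Thus $\nu\le3n+2$ and $k\ge3n$.

Now take an admissible pair of length $3n$. Then $\nu=3n+2$. By Theorem~\ref{thm:width}~(ii), every zero node is tight and every block contains a tight interval with three or four nodes. With four nodes, the block has three offsets as in (i). If the interval is $\{1,2,3\}$, then its tightness and that of the zero node $5$ leave $x_4$ as the only possible offset in $(x_3,x_5)$. This offset occurs, since $D_4\ne0$. The case $\{2,3,4\}$ is symmetric. We have thereby located all $3n$ offsets, and (i) applies to each block.

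The converse holds because the hat functions of the nodes outside a block vanish at its three offsets. Lemma~\ref{le:orient}~(i) gives $a=s_1$.
\end{proof}

\section{The complexity of exact training}

In this section, we use \eqref{eq:orient} to couple the parameters of different blocks. We reduce from ETR-INV, which is $\ER$-complete by \cite{AAM22}. An instance of ETR-INV is a list of equations of the forms $u=1$, $u+v=w$ and $uv=1$ in real variables, and the question is whether it has a solution with all variables in $[\frac12,2]$.

By a \emph{hyperbolic system} we mean an equation
\begin{align}\label{eq:hyp}
\sum_{\ell=1}^n\bigl(t_\ell A_\ell+t_\ell^{-1}A'_\ell\bigr)=A_0
\end{align}
in unknowns $t_1,\dots,t_n>0$, where $A_0,A_\ell,A_\ell'\in\Z^r$. The following lemma collects two standard manipulations. The way in which squares are expressed through inversions is taken from \cite{AAM22}.

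\begin{lemma}\label{le:hyp}
\begin{enumerate}
\item[(i)] Solvability of hyperbolic systems is $\ER$-hard, even if all coefficients have modulus at most $9$ and all solutions lie in $[\frac12,2]^n$.
\item[(ii)] Let $V$ be the real zero set of finitely many integer polynomials. Then there is a hyperbolic system whose solution set is mapped homeomorphically onto $V$ by a map with coordinates of the form $t_\ell-t_\ell^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): In an instance of ETR-INV, write $uv=1$ as $u=v^{-1}$. For every variable $u$, add an unknown $u'$ and the equation $2(u+1/u+u'+1/u')=9$. As $u'+1/u'$ ranges over $[2,\infty)$, this equation has a solution $u'>0$ for a given $u>0$ iff $u\in[\frac12,2]$. By symmetry, $u'$ then lies in the same interval.

(ii): We add variables that are polynomials in the given ones and use $2vw=(v+w)^2-v^2-w^2$. In this way we may assume that all equations are linear or of the form $w=v^2$. We substitute $v=t-t^{-1}$ for each variable, which is a homeomorphism from $(0,\infty)$ onto $\R$. Then $v^2=t^2+t^{-2}-2$. For $u\in\{t,t^{-1}\}$, we add unknowns $u',u''$ and the equations
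$$
u'=u+1,\qquad 1/u''=1/u-1/u'.
$$
They have a unique solution, which is positive, depends continuously on $u$ and satisfies $u''-u=u^2$. Hence all equations can be written in the form \eqref{eq:hyp}.
\end{proof}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] $\Fit$ is $\ER$-complete, even if the inputs are $0,1,\dots,N$ and the labels have integer entries bounded by a fixed polynomial in $N$. The same holds for networks without output bias.
\item[(ii)] Let $V\ne\emptyset$ be the real zero set of finitely many integer polynomials. Then there is an integer data set whose minimal networks, say of width $m$, form a set homeomorphic to the disjoint union of $m!$ copies of $V\times(0,\infty)^m$.
\item[(iii)] For every real algebraic number $\theta$, there is an integer data set for which the weights and biases of every minimal network generate a field containing $\theta$.
\end{enumerate}
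\end{theorem}

\begin{proof}
We associate a data set with a hyperbolic system \eqref{eq:hyp}. For an injective linear map $L:\R^2\to\R^q$, the quadruple
$$
(Le_1,\,-Le_2,\,-Le_1,\,Le_2)
$$
is a block with $\alpha=\beta=0$ and $\alpha'=\beta'=-1$. In Lemma~\ref{le:block}~(i) we get $X=1+t$ and $Y=1+t^{-1}$, so every $t>0$ is allowed, and $\Delta_2=-\Delta_1-\Delta_3$. With orientations $\eps_1,\eps_2,\eps_3$, the block contributes $Lz$ to the sum in \eqref{eq:orient}, where
\begin{align}\label{eq:z}
z=\bigl((\eps_1-\eps_2)(1+t),\ (\eps_3-\eps_2)(1+t^{-1})\bigr).
\end{align}

Consider the following linear equations in $3n$ unknowns $z_\ell,z_\ell',z_\ell''\in\R^2$:
\begin{gather}
z_\ell'=(z_{\ell,1}+1,\,0),\qquad z_\ell''=(z_{\ell,2}+1,\,0)\qquad(\ell=1,\dots,n),\label{eq:guard}\\
\sum_{\ell=1}^n\bigl((z_{\ell,1}-1)A_\ell+(z_{\ell,2}-1)A_\ell'\bigr)=A_0.\label{eq:lin}
\end{gather}
These are $q=4n+r$ scalar equations. We write them as
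$$
\sum_{\ell=1}^n\bigl(L_\ell z_\ell+L_\ell'z_\ell'+L_\ell''z_\ell''\bigr)=w
$$
with integer $q\times2$ matrices and $w\in\Z^q$. The rows belonging to \eqref{eq:guard} show that each of the $3n$ matrices is injective. We take the chain of the corresponding $3n$ blocks, with $x_i=i$, $y_0=0$ and $s_1=-w$, and we set $m=9n$.

By Lemmas~\ref{le:orient} and~\ref{le:block}, no network with fewer than $m$ neurons fits. The effective tuples of fitting networks with $m$ neurons, ordered by their offsets, correspond to those choices of a parameter and three orientations in each block for which the vectors \eqref{eq:z} satisfy \eqref{eq:guard} and \eqref{eq:lin}.

We show that \eqref{eq:guard} determines all orientations. Each coordinate of a vector \eqref{eq:z} is zero or has modulus greater than one. This applies to both $z_{\ell,i}$ and $z_{\ell,i}+1$, so that
$$
z_{\ell,i}>1\quad\text{or}\quad z_{\ell,i}<-2\qquad(i=1,2).
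$$
In particular both coordinates of $z_\ell$ are non-zero. Thus $z_\ell=\pm(1+t_\ell,1+t_\ell^{-1})$, where $t_\ell$ is the parameter of its block. The negative sign would require $t_\ell>1$ and $t_\ell^{-1}>1$. So the sign is positive and the orientations are $(1,0,1)$. Now \eqref{eq:guard} holds iff the blocks of $z'_\ell$ and $z_\ell''$ have orientations $(1,0,0)$ and parameters $1+t_\ell$ and $1+t_\ell^{-1}$, respectively. Equation \eqref{eq:lin} becomes \eqref{eq:hyp}.

Consequently, the ordered effective tuples of fitting networks with $m$ neurons are in bijection with the solutions of \eqref{eq:hyp}. By Lemma~\ref{le:block}~(i) and Lemma~\ref{le:orient}, this bijection and its inverse are continuous and are given by rational functions with rational coefficients.

(i): The construction takes polynomial time. For the systems of Lemma~\ref{le:hyp}~(i), the entries of the $D_i$ are bounded and those of $s_1$ are $O(n)$. So the labels are integers of size polynomial in $N$. For networks without output bias we append a constant coordinate and apply Lemma~\ref{le:bias}.

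(ii): We use the system of Lemma~\ref{le:hyp}~(ii). It is solvable, so the minimal width is $m$. The offsets of a minimal network are pairwise distinct, and hence their order is locally constant. Each of the $m!$ orders contributes one copy of $V\times(0,\infty)^m$.

(iii): Let $P$ be an integer polynomial and $[c,c']$ a rational interval in which $\theta$ is the only root of $P$. We apply (ii) to
$$
V=\{(u,v):P(u)=0,\ v^2=(u-c)(c'-u)\}.
$$
On $V$ we have $u=\theta$. Hence $\theta=t_\ell-t_\ell^{-1}$ for some $\ell$, and $t_\ell$ is a rational function over $\Q$ of an offset $-b_j^1/w_j^1$.
\end{proof}

With two outputs only two equations are available. They still suffice to compare a sum of square roots with an integer.

\begin{theorem}\label{thm:two}
Given positive integers $R_1,\dots,R_n$ and $S$, one can construct in polynomial time an instance of $\Fit$ with $q=2$ that is solvable iff $\sum_\ell\sqrt{R_\ell}\le S$.
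\end{theorem}

\begin{proof}
After appending a radicand $1$ and increasing $S$ by one, we may assume that $n\ge2$. We may also assume that $R_\ell<S^2$ for all $\ell$, since otherwise the inequality fails. Set $K=nS$ and $M=4n^2S$. We take the chain of the blocks
$$
\bigl((M,0),\ (S,R_\ell/K),\ (K,S),\ (0,M)\bigr)\qquad(\ell=1,\dots,n)
$$
with $x_i=i$, $y_0=0$ and $s_1=-(nM+(n-1)S)\,(1,1)$, and we set $m=3n$.

For a parameter $t_\ell$, write $\xi_\ell=Kt_\ell$ and $\eta_\ell=R_\ell/\xi_\ell$. By Lemma~\ref{le:block}, the parameter is allowed iff $\xi_\ell,\eta_\ell\le S$, and the three kinks are
$$
(M+S-\xi_\ell,\,0),\qquad(K+\xi_\ell,\,R_\ell/K+\eta_\ell),\qquad(0,\,M+S-\eta_\ell).
$$
By \eqref{eq:orient}, both coordinates of the sum of the kinks with $\eps_j=1$ must equal $nM+(n-1)S$. If the first kink of some block is missing from this sum, its first coordinate is at most $(n-1)(M+S)+n(K+S)<nM$. So all first kinks are present. A middle kink would then raise the first coordinate above $nM+nS$, so none is present. The second coordinate now forces all third kinks to be present. Hence the instance is solvable iff there are $\xi_1,\dots,\xi_n>0$ with
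$$
\sum_{\ell=1}^n\xi_\ell=S=\sum_{\ell=1}^n\frac{R_\ell}{\xi_\ell},
$$
as the bounds $\xi_\ell,\eta_\ell\le S$ follow from these equations. On the open simplex given by the first equation, the last sum is continuous and unbounded. By the Cauchy--Schwarz inequality, it has the minimum $(\sum_\ell\sqrt{R_\ell})^2/S$. So it takes the value $S$ iff $\sum_\ell\sqrt{R_\ell}\le S$.
\end{proof}

\begin{exa}[Irrational weights with two outputs]
For $R_1=R_2=1$ and $S=3$, the last two equations give $\{\xi_1,\xi_2\}=\{(3\pm\sqrt5)/2\}$. The corresponding rational data set is fitted by six neurons, but not by six neurons with rational weights and biases.
\end{exa}

\section{Training with one-hot labels}

In this section, the output coordinates are indexed by \emph{classes}, and each label is the basis vector $e_C$ of a class $C$. The vectors $D_i$ can no longer be prescribed, and all coefficients have to be encoded in the spacing of the inputs. We begin with a dual form of \eqref{eq:orient}, which is valid for arbitrary labels.

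\begin{defi}
A \emph{profile} is a continuous function $G:\R\to\R$ that is affine between consecutive inputs, equals one on $(-\infty,x_0]$ and vanishes on $[x_N,\infty)$. It \emph{matches} offsets $o$ and orientations $\eps$ if $G(o_j)=\eps_j$ for all $j$.
\end{defi}

For a piecewise affine function $G$, let $J_i(G)$ be the jump of $G'$ at $x_i$. For a profile we set
\begin{align}\label{eq:Phi}
\Phi(G)=\sum_{i=0}^NJ_i(G)\,y_i=\sum_{i=1}^N\bigl(G(x_{i-1})-G(x_i)\bigr)s_i,
\end{align}
where the second equality is summation by parts.

\begin{lemma}\label{le:dual}
Let $(o,\Delta)$ be admissible of length $m$ and let $\eps\in\{0,1\}^m$.
\begin{enumerate}
\item[(i)] Every matching profile $G$ satisfies $\Phi(G)=a+\sum_j\eps_j\Delta_j$.
\item[(ii)] If $m=k$, then a matching profile exists.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): We have $G(x)=\sum_iJ_i(G)(x_i-x)_+$, since both sides vanish for large $x$ and their derivatives have the same jumps. For $x\le x_0$ this gives $\sum_iJ_i(G)=0$ and $\sum_iJ_i(G)x_i=1$. Inserting the formula for $y_i$ from Lemma~\ref{le:orient}~(i), we get $\Phi(G)=a+\sum_jG(o_j)\Delta_j$.

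(ii): The $m$ vectors $(\Lambda_i(o_j))_i$ are linearly independent, as otherwise one offset could be eliminated from \eqref{eq:adm}. So by adding a linear combination of the $\Lambda_i$ to any profile, we can prescribe its values at all offsets.
\end{proof}

\begin{theorem}\label{thm:onehot}
$\Fit$ is $\ER$-complete for one-hot labels. The same holds for networks without output bias.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:bias} it suffices to prove the first statement. We fix a hyperbolic system \eqref{eq:hyp} all of whose solutions lie in $[\frac12,2]^n$, see Lemma~\ref{le:hyp}~(i).

\emph{Step 1: The shape of the data set.} We use three kinds of \emph{gadgets}, each a group of consecutive data points. Within one gadget, different letters denote different classes.
\begin{itemize}
\item The \emph{source} has two points, with classes $P,Q$ and gap $1$.
\item A \emph{triple} has three points, with classes $A,B,C$ and gaps to be chosen.
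\item A \emph{sextuple} has six points, with classes $A,B,C,A,B,C$ and gaps $1,2,2,2,1$.
\end{itemize}
There will be $n$ sextuples. Before, between and after the gadgets we put \emph{separators}. A separator has five points, each with a class that is used nowhere else. All gaps outside the gadgets equal $1$.

Number the points of a sextuple $0,\dots,5$ and set $u=e_B-e_A$ and $v=e_C-e_B$. Its slopes are $u$, $v/2$, $-(u+v)/2$, $u/2$ and $v$. Hence
$$
D_1=\tfrac12v-u,\qquad D_2=\tfrac43D_1-\tfrac53D_4,\qquad D_3=-\tfrac53D_1+\tfrac43D_4,\qquad D_4=v-\tfrac12u
$$
form a block. We identify the plane spanned by $u,v$ with $\R^2$ through the basis $D_1,D_4$, so that $u=(-\frac43,\frac23)$ and $v=(-\frac23,\frac43)$. In Lemma~\ref{le:block}~(i) every $t>0$ is allowed, and
\begin{gather*}
X=\tfrac13(7+5t),\qquad Y=\tfrac13(7+5t^{-1}),\\
\Delta_1=(X,0),\qquad\Delta_2=v-u-(X,Y),\qquad\Delta_3=(0,Y).
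\end{gather*}

The four inner nodes of a sextuple are balanced, since $3D_1-D_2+D_3-3D_4=0$. There are no other balanced intervals. Indeed, let $I=\{i_0,\dots,i_1\}$ be balanced and define $H$ by \eqref{eq:H}. Then $J_i(H)\ne0$ exactly for $i_0-1\le i\le i_1+1$, and
$$
\sum_iJ_i(H)\,y_i=\sum_{i\in I}(-1)^ic_iD_i=0.
$$
So no class occurs exactly once among the points $i_0-1,\dots,i_1+1$. These points therefore avoid the separators and form a whole sextuple. It follows that $k=N-1-n$, and that in every admissible pair of length $k$ the inner nodes of each sextuple are tight. We ask for a network with $m=k$ neurons.

\emph{Step 2: Contributions of the gadgets.} Consider an admissible pair of length $k$, orientations $\eps$ and a matching profile $G$. We say that $G$ \emph{has levels} if it is constant, with value $0$ or $1$, on each interval between consecutive gadgets and on the two outer half-lines.

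If $\Phi(G)=0$, then $G$ has levels. To see this, note that by \eqref{eq:Phi} we have $J_i(G)=0$ at all points of the separators. So $G$ is affine on each of the above intervals, and it equals $1$ and $0$ on the left and right half-line. At the first, third and fifth point of an inner separator we have $D_i\ne0$. Hence each of the three disjoint intervals $(x_{i-1},x_{i+1})$ contains an offset. An affine function that takes values in $\{0,1\}$ at three points is constant.

If $G$ has levels, then only the gaps inside the gadgets contribute to the last sum in \eqref{eq:Phi}. Let $\lambda$ and $\lambda'$ be the levels to the left and to the right of a gadget. The source contributes $\eta\,(e_Q-e_P)$, where $\eta=\lambda-\lambda'$.

A triple with middle node $i$ contributes
\begin{align}\label{eq:triple}
(\lambda-\lambda')s_i+\tau D_i,\qquad\text{where }\tau=G(x_i)-\lambda'.
\end{align}
If $\lambda=\lambda'$, then $G=\lambda+\tau\Lambda_i$ on the triple. As $D_i\ne0$, there is an offset with $\Lambda_i(o_j)>0$, and $G(o_j)\in\{0,1\}$. Therefore
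\begin{align}\label{eq:sign}
\tau\ge0\ \text{ if }\lambda=\lambda'=0\qquad\text{and}\qquad\tau\le0\ \text{ if }\lambda=\lambda'=1.
\end{align}

A sextuple contributes $\lambda u-\lambda'v+\sum_{i=1}^4G(x_i)D_i$. By \eqref{eq:adm}, the last sum equals $\sum_{j=1}^3\eps_j\Delta_j$. So the contribution is
\begin{align}\label{eq:sext}
z=(\lambda-\eps_2)u-(\lambda'-\eps_2)v+\bigl((\eps_1-\eps_2)X,\ (\eps_3-\eps_2)Y\bigr).
\end{align}

\emph{Step 3: Choice of the gadgets.} Let $z_\ell$ denote the contribution of the $\ell$th sextuple. We use $5n$ \emph{main triples}, whose values of $\tau$ we denote by $\tau_\ell$, $\tau_{\ell,i}$ and $\tau'_{\ell,i}$ for $1\le\ell\le n$ and $i=1,2$. The source, the sextuples and the main triples have pairwise disjoint sets of classes. We want to impose the equations
\begin{gather}
\tau_\ell=\eta,\qquad z_{\ell,i}-\tau_{\ell,i}=\eta,\qquad z_{\ell,i}+\tau'_{\ell,i}=7\eta,\label{eq:bounds}\\
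\sum_{\ell=1}^n\bigl((3z_{\ell,1}-7\eta)A_\ell+(3z_{\ell,2}-7\eta)A'_\ell\bigr)=5\eta A_0.\label{eq:system}
\end{gather}
Number the main triples $g=1,\dots,5n$ and write $\tau^{(g)}$ for their values. The above equations are linear and homogeneous, so for a suitable $d$ they take the form
\begin{align}\label{eq:compact}
\eta\,w_0+\sum_{\ell=1}^nL_\ell z_\ell+\sum_{g=1}^{5n}\tau^{(g)}w_g=0
\end{align}
with $w_0,\dots,w_{5n}\in\Z^d$ and $L_\ell\in\Z^{d\times2}$.

We assign to every class $C$ of a gadget a point $\iota(C)\in\Q^d\times\Q$, and call its last coordinate $\rho(C)$ the \emph{height} of $C$.
\begin{itemize}
\item For the source, $\iota(P)=(0,0)$ and $\iota(Q)=(w_0,0)$.
\item For the $\ell$th sextuple, $\iota(A)=(0,0)$, $\iota(B)=(L_\ell u,0)$ and $\iota(C)=(L_\ell(u+v),0)$.
\item For the $g$th main triple, $\iota(A)=(0,0)$, $\iota(B)=(0,1)$ and $\iota(C)=(2^{-g}w_g,2)$.
\end{itemize}

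Next, we add triples that generate all affine relations between these points. We introduce classes $E_0,\dots,E_{d+1}$ with strictly increasing heights, whose points span a simplex that contains all previous points in its interior. For this, take $(e_1,1),\dots,(e_d,d)$ and $(0,d+1)$, preceded by the negative of their sum, and multiply by a sufficiently large integer. For each previous class $C$, write $\iota(C)=\sum_i\mu_i\,\iota(E_i)$ with $\mu_i>0$ and $\sum_i\mu_i=1$. Set $C_0=E_0$ and $C_{d+1}=C$, and introduce new classes $C_1,\dots,C_d$ with
$$
\iota(C_j)=\frac{\sum_{i\le j}\mu_i\,\iota(E_i)}{\sum_{i\le j}\mu_i}.
$$
For $1\le j\le d+1$, the point $\iota(C_j)$ lies strictly between $\iota(C_{j-1})$ and $\iota(E_j)$, and $\rho(C_{j-1})<\rho(C_j)<\rho(E_j)$. We add two \emph{auxiliary triples} with classes $C_{j-1},C_j,E_j$, a left one and a right one. The auxiliary triples get distinct numbers $g=5n+1,5n+2,\dots$.

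The $g$th triple, main or auxiliary, with classes $A,B,C$ gets the gaps
$$
2^{-g}(\rho(B)-\rho(A))\qquad\text{and}\qquad2^{-g}(\rho(C)-\rho(B)).
$$
From left to right, the gadgets are arranged as follows:
\begin{enumerate}
\item the left auxiliary triples;
\item the source;
\item for $\ell=1,\dots,n$, the triple of $\tau_\ell$ followed by the $\ell$th sextuple;
\item the other main triples;
\item the right auxiliary triples.
\end{enumerate}
There are $O(nd)$ points, and all numbers have polynomial bit length. So the data set can be computed in polynomial time.

We extend $\iota$ linearly by $e_C\mapsto\iota(C)$. If $i$ is the middle node of the $g$th triple, then the last coordinate of $\iota(s_i)$ is $2^g$. Moreover, $\iota(D_i)=(w_g,0)$ for a main triple and $\iota(D_i)=0$ for an auxiliary triple. The contribution of the $\ell$th sextuple is mapped to $(L_\ell z_\ell,0)$.

Let $U$ be the space of vectors with coordinate sum zero that are supported on the classes of the gadgets. It contains all contributions. We claim that
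\begin{align}\label{eq:kernel}
U\cap\ker\iota\ \text{ is spanned by the vectors $D_i$ of the auxiliary triples}.
\end{align}
These vectors lie in $U\cap\ker\iota$. Modulo their span, $e_{C_j}$ is a convex combination of $e_{C_{j-1}}$ and $e_{E_j}$. By induction on $j$, every vector of $U\cap\ker\iota$ is congruent to one that is supported on $E_0,\dots,E_{d+1}$. Such a vector vanishes, since the points $\iota(E_j)$ are affinely independent. This proves \eqref{eq:kernel}.

\emph{Step 4: From a network to a solution.} Suppose that a network with $k$ neurons fits. By Lemmas~\ref{le:orient} and~\ref{le:dual}, there is a matching profile with $\Phi(G)=0$, and by Step~2 it has levels. Let $\lambda_g,\lambda'_g$ be the levels next to the $g$th triple. The last coordinate of $\iota(\Phi(G))=0$ reads
$$
\sum_g2^g(\lambda_g-\lambda'_g)=0.
$$
The largest non-zero term would outweigh all the others, so the level does not change across any triple. The remaining coordinates then give \eqref{eq:compact}, that is, \eqref{eq:bounds} and \eqref{eq:system}.

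The level is $1$ to the left of the source, so $\eta\in\{0,1\}$. It is $0$ everywhere to the right of the last sextuple, so $\tau_{\ell,i},\tau'_{\ell,i}\ge0$ by \eqref{eq:sign}. With \eqref{eq:bounds} we obtain
$$
\eta\le z_{\ell,i}\le7\eta.
$$
Assume that $\eta=0$. Then $z_\ell=0$ for all $\ell$. In \eqref{eq:sext}, the first two terms together have coordinates of modulus at most $2$, whereas $X,Y>\frac73$. Hence $\eps_1=\eps_2=\eps_3$, and the independence of $u$ and $v$ gives $\lambda=\lambda'$. So the level changes across no gadget, which is impossible because it starts at $1$ and ends at $0$.

Thus $\eta=1$ and $\tau_\ell=1$. By \eqref{eq:sign}, the triple of $\tau_\ell$ is at level $0$. Therefore $\lambda=\lambda'=0$ for every sextuple. If $\eps_2=1$, both coordinates of \eqref{eq:sext} are at most $\frac23$. If $\eps_2=0$, then $z=(\eps_1X,\eps_3Y)$. Since $z_{\ell,i}\ge1$, we conclude that
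\begin{align}\label{eq:zl}
z_\ell=\tfrac13\bigl(7+5t_\ell,\ 7+5t_\ell^{-1}\bigr),
\end{align}
where $t_\ell$ is the parameter of the $\ell$th sextuple. Now \eqref{eq:system} is \eqref{eq:hyp}.

\emph{Step 5: From a solution to a network.} Let $t\in[\frac12,2]^n$ solve \eqref{eq:hyp}. We choose the level $1$ to the left of the source and the level $0$ to its right, so that $\eta=1$. In the $\ell$th sextuple we use the three offsets and kinks with parameter $t_\ell$, and the orientations $(1,0,1)$. Then \eqref{eq:sext} becomes \eqref{eq:zl}, and $3\le z_{\ell,i}\le6$. We define the values $\tau$ of the main triples by \eqref{eq:bounds}. They are all at least $1$, and \eqref{eq:compact} holds.

The sum of the resulting contributions of the source, the sextuples and the main triples lies in $U\cap\ker\iota$. The vectors $D_i$ of a left auxiliary triple and of its right copy are positive multiples of each other. Combining them with coefficients $\tau\le-1$ and $\tau\ge1$, respectively, we obtain every real multiple of either. So by \eqref{eq:kernel} we can choose $\tau\le-1$ for the left and $\tau\ge1$ for the right auxiliary triples such that all contributions add up to zero.

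It remains to realize these values. For the middle node $i$ of a triple at level $\lambda$, we use the offset $o\in[x_i,x_{i+1})$ with $\Lambda_i(o)=1/|\tau|$, the kink $|\tau|D_i$ and the orientation $1-\lambda$. Each node $i$ not treated so far belongs to a separator or is an endpoint of a gadget. For it we use the offset $x_i$, with the level at $x_i$ as orientation, and choose the kink such that \eqref{eq:adm} holds at $i$. This gives an admissible pair of length $N-1-n=k$.

Let $G$ be a profile with the chosen levels and with the value $\lambda+\tau$ at the middle node of each triple. At the four inner nodes of each sextuple, we choose its values from left to right such that it matches the three orientations. At the middle offset of a triple we have $G(o)=\lambda+\tau/|\tau|=1-\lambda$. So $G$ is a matching profile, and $\Phi(G)=0$ by Step~2. By Lemmas~\ref{le:dual} and~\ref{le:orient}, a network with $k$ neurons fits the data.
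\end{proof}

\begin{rem}[A fixed number of outputs]
The proofs of Theorems~\ref{thm:main} and~\ref{thm:onehot} use at least one output for each linear equation. For fixed $q$, the blocks of a chain interact only through the $q$ scalar equations \eqref{eq:orient}, and we do not know whether $\Fit$ remains $\ER$-hard. By Theorem~\ref{thm:two}, a proof that it lies in $\NP$ for some $q\ge2$ would also place the sum of square roots problem in $\NP$.
\end{rem}

\end{document}
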